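# Gapped, translation-invariant, short-range restricted Boltzmann machine states in two dimensions are quantum doubles at large scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine (RBM) with short-range connections can represent the toric code exactly. We ask which other topological orders it can represent. Consider a translation-invariant short-range RBM state in two dimensions, with arbitrary complex weights, that is a gapped ground state of some finite-range Hamiltonian. We prove that on large scales it is Kitaev's quantum double state of a finite group. Precisely, on a disc of radius $L$ the two states are related by a unitary circuit of range $o(L)$, up to an error $o(1)$ in trace norm. Conversely, every finite group occurs. We do not assume commuting interactions, zero correlation length or a description by anyons. The group is constructed from the wave function. The result holds equally for gapped translation-invariant Rokhsar–Kivelson and entangled plaquette states of finite range. It implies that the doubled Fibonacci and doubled Ising phases contain no gapped translation-invariant short-range RBM state, in any local basis and at any density of hidden units.

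## I. Introduction

Neural networks have become a standard source of variational wave functions. The example that started this development [1] is the restricted Boltzmann machine (RBM). Summing over its hidden units gives the amplitude

$$
\Psi_{\rm RBM}(v)=\prod_i e^{a_iv_i}\prod_j\Big(1+e^{b_j+\sum_i v_iW_{ij}}\Big),\qquad v_i\in\{0,1\},\tag{1}
$$

with complex biases $a_i,b_j$ and weights $W_{ij}$. For any variational family, a basic question is which phases of matter it contains.

Chen, Cheng, Xie, Wang and Xiang [2] studied the expressive power of Eq. (1) by comparing it with tensor network states. They showed that a short-range RBM is a tensor network of bounded bond dimension, and gave a test for whether a given tensor network is an RBM of given architecture. Extending work of Deng, Li and Das Sarma [3], they wrote all four toric code ground states as nearest-neighbor RBMs. They also pointed to non-injective projected entangled pair states (PEPS) [4] as a tool for going further.

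More examples followed. Chen, Yan and Cui [5] treated the $\mathbb Z_N$ versions of Kitaev's quantum double model [6]. With no restriction on the range, Glasser *et al.* [7] represented lattice Laughlin states, and Lu, Gao and Duan [8] represented the double semion and other twisted models. The latter authors asked whether string-net states [9] such as the doubled Fibonacci state can be reached. Testing individual wave functions cannot settle such a question for a whole phase, because a local unitary circuit changes the amplitudes completely without changing the phase.

There are partial obstructions from the sign problem. Hastings [10] proved that the double semion phase has no sign-free commuting Hamiltonian obeying a local topological order condition. He conjectured that all such Hamiltonians are discrete gauge theories, and suggested that the topological orders of coherent Gibbs states could be classified. Further phases are excluded in Ref. [11]. Actual classifications in two dimensions have required more structure: translation-invariant Pauli stabilizers [12], or exact entropy axioms together with a gappable boundary [13,14]. A generic RBM state has neither. A gap alone was recently shown to give polynomial PEPS approximations [15], but this does not identify the topological order.

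Here we show that every gapped translation-invariant short-range RBM state in two dimensions is a quantum double state on large scales. The toric code of Refs. [2,3] is therefore the general case, once $\mathbb Z_2$ is replaced by an arbitrary finite group. The equivalence is by circuits of sublinear range with vanishing error. This is weaker than a gapped path of Hamiltonians, but we show that it is strong enough to fix the fusion rules of a string-net phase.

Section II states the result. Section III turns an RBM state into a quantum double, and Sec. IV gives the converse. Section V draws consequences, and Sec. VI discusses what remains open. Appendix A derives from the gap the decoupling property on which the construction rests. Appendix B treats the fusion rules.

## II. Equivalence of short-range RBM states and quantum doubles

### A. RBM states on the infinite lattice

We draw $\mathbb Z^2$ as a triangular lattice $\mathbb L$ of unit spacing. This only fixes a convenient metric. Write $B(z,t)$ for the open disc of radius $t$ about $z$, and $B_t=B(0,t)$. Each site holds a fixed number of visible units, so its configuration $v_z$ takes $d$ values. The configuration on a set $X$ is $v_X$.

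Suppose that the parameters in Eq. (1) are translation invariant, with finitely many hidden units per site and connections of finite range. Then

$$
\Psi_{\rm RBM}(v)=\prod_z f_z(v),\tag{2}
$$

where the $f_z$ are translates of one function, depending on a set of sites of diameter at most $r$. We use nothing about RBMs beyond Eq. (2). The factors may vanish, as they do for the toric code.

For a finite set $\Lambda$, let $\partial\Lambda$ consist of the sites outside $\Lambda$ within distance $r$ of it. An *RBM state* is a translation-invariant state $\omega$ of the infinite lattice with the following property. If a finite set containing $\partial\Lambda$ and disjoint from $\Lambda$ is measured in the computational basis, then $\Lambda$ is left in the pure state proportional to the product of those $f_z$ that involve $\Lambda$. Every limit point of the normalized wave functions (2) on growing tori is an RBM state.

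Let $\mu$ be the distribution of the measurement outcomes. It has the Markov property: given $v_{\partial\Lambda}$, the configuration $v_\Lambda$ is independent of all other sites. The commuting local gates $e^{-i\arg f_z}$ form a finite-depth circuit, so we may assume $f_z\ge0$. Write $|\sqrt\lambda\rangle=\sum_v\sqrt{\lambda(v)}\,|v\rangle$ for a probability law $\lambda$. The reduced density matrices are then

$$
\omega_\Lambda=\sum_b\mu(v_{\partial\Lambda}=b)\,\big|\sqrt{\mu_\Lambda(\cdot|b)}\big\rangle\big\langle\sqrt{\mu_\Lambda(\cdot|b)}\big| .\tag{3}
$$

We call $\omega$ *gapped* if there are a finite-range Hamiltonian $H=\sum_zh_z$ with uniformly bounded terms and a number $\gamma>0$ such that

$$
\omega(A^\dagger[H,A])\ge\gamma\big(\omega(A^\dagger A)-|\omega(A)|^2\big)\tag{4}
$$

for all local operators $A$. This is the usual definition of a gapped ground state in infinite volume. It allows topological degeneracy on a torus. The Hamiltonian need not be frustration free or sign free.

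### B. Main result

Let $G$ be a finite group. Take a parallelogram of the coarse lattice $2\ell\,\mathbb L$, and attach to each oriented edge an element $g_{yx}=g_{xy}^{-1}$ of $G$. The assignment is *flat* if $g_{x''x'}g_{x'x}=g_{x''x}$ on every triangle. The quantum double state is

$$
|K_{G,\ell}\rangle\propto\sum_{g\ {\rm flat}}|g\rangle\otimes|0\cdots0\rangle .\tag{5}
$$

Each group element is stored in a few qubits near the midpoint of its edge, and all other qubits are in $|0\rangle$. This is Kitaev's state after entanglement renormalization to the scale $\ell$ [16].

**Theorem 1.** *Let $\omega$ be a gapped, translation-invariant, short-range RBM state in two dimensions. There is a finite group $G$ with the following property. For every $N\ge1$, every $\epsilon>0$ and all sufficiently large $\ell$, there are a parallelogram covering $B_{N\ell}$ and a unitary circuit $U$ such that*

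$$
\Big\|\,\omega_{B_{N\ell}}-\big(U|K_{G,\ell}\rangle\langle K_{G,\ell}|U^\dagger\big)_{B_{N\ell}}\Big\|_1\le\epsilon .\tag{6}
$$

*The circuit has at most $C$ layers of gates of diameter at most $C\ell$, where $C$ is an absolute constant.*

*Conversely, for every finite group $G$, the quantum double state on the plane is exactly a gapped translation-invariant short-range RBM state.*

Let $N$ grow and $\epsilon$ decrease slowly with $L=N\ell$. The range of $U$ is then $o(L)$, and the error on the whole disc is $o(1)$. Circuits of range much smaller than the system are a customary way to compare topological orders [17].

### C. Decoupling across narrow necks

The gap enters the construction in one place only. All distances between probability laws below are in total variation. Let $\beta(X,Y)$ be the distance between the law of $(v_X,v_Y)$ and the product of its marginals. We say that $X$ and $Y$ are *separated, with $n$ necks of width $w$ and aperture $\kappa\le1$*, if there is a set $\mathcal N$ of $n$ points with

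$$
|x-y|\ge\kappa\,\big(w+{\rm dist}(x,\mathcal N)\big)\qquad\text{for all }x\in X,\ y\in Y .\tag{7}
$$

The sets may be infinite.

**Proposition 2.** *For a gapped RBM state and fixed $n$ and $\kappa$, the supremum of $\beta(X,Y)$ over all pairs obeying Eq. (7) tends to zero as $w\to\infty$.*

This is much stronger than decay of two-point functions, since $X$ and $Y$ may be arbitrarily large compared with $w$. We prove it in Appendix A.

## III. Quantum double representation of an RBM state

The gauge theory itself suggests how to proceed. Reveal a flat connection on two opposite cones that do not touch. The holonomy from one cone to the other is still undetermined. It can be read near the tips, and it can also be read along a path arbitrarily far away. We will show that every gapped RBM state has a discrete variable of this kind, and that these variables multiply as in a group. Groups of a similar nature are attached to tiling spaces in Ref. [18].

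### A. Variables that can be read from infinity

Let $u$ be one of the six unit lattice vectors, $w\ge1$ an integer, and $0<\theta<1/100$. Define the *cone*

$$
C(u,w,\theta)=\{z\in\mathbb L:\ |z|\ge w,\ \angle(z,u)<\theta\}.
$$

A *bowtie* is the union $C(u,w,\theta)\cup C(-u,w,\theta)$. For a set $S$, let $\mathcal F(S)$ be the $\sigma$-algebra generated by $v_S$, and put

$$
\mathcal T(S)=\bigcap_R\mathcal F(S\cup B_R^c).\tag{8}
$$

Null sets are ignored throughout. The first lemma uses the fact that a planar boundary can be cut at a few points, an idea familiar from Refs. [19,20].

**Lemma 3.** *For each cone or bowtie $S$ there is a random positive integer $\tau_S$ with $\mathcal T(S)=\mathcal F(S)\vee\sigma(\tau_S)$. Moreover, $\sup_S\Pr(\tau_S>m)\to0$ as $m\to\infty$.*

*Proof.* Fix $\delta>0$, and let $t$ be a $\mathcal T(S)$-measurable variable with finitely many values. Choose a finite set $J$ disjoint from $S$ and a function $\hat t(v_S,v_J)$ with $\Pr(\hat t\ne t)\le\delta$. Choose $\rho$ so that $J\cup B_{w+r}\subset B_{\rho/2}$, and let $R=\rho+g$ with $g\ge r$.

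Split $\partial(B_R\setminus S)$ into its parts in $B_\rho$, in $B_R\setminus B_\rho$, and outside $B_R$. Denote the configurations on them by $a,k,b$, and put $j=v_J$. Between the radii $w+r$ and $R$, this boundary stays within distance $r$ of at most four rays. Hence the sites of $(j,a)$ are separated from those of $b$, with four necks of width $g$ and aperture $1/3$. The necks are the points where the rays cross the circle of radius $\rho$.

By Proposition 2 we can fix $g=g(\delta)$ so that the corresponding $\beta$ is at most $\delta$. The number of possible values of $k$ is then at most some $M=M(\delta)$. Write $p$ for probabilities under $\mu$. Outside events of probabilities $2\delta$ and $\delta$, respectively,

$$
p(j,a,b)\le2\,p(j,a)\,p(b),\qquad p(a,k,b)\ge\frac{\delta}{M}\,p(a)\,p(b).
$$

The Markov property therefore gives, with probability at least $1-3\delta$,

$$
p(j\,|\,v_{S\cup B_R^c})=p(j|a,k,b)\le\frac{p(j,a,b)}{p(a,k,b)}\le\frac{2M}{\delta}\,p(j|a).\tag{9}
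$$

Given $v_S$, list the values $i$ for which $\sum_{j:\hat t=i}p(j|a)\ge\delta^2/2M$. The list has at most $m=\lfloor 2M/\delta^2\rfloor$ entries. The configuration on $S\cup B_R^c$ determines $t$. If $t$ is not on the list, the conditional probability that $\hat t=t$ and Eq. (9) holds is at most $\delta$. So $t$ is on the list with probability at least $1-5\delta$.

Now let the bits $t_1,t_2,\dots$ generate $\mathcal T(S)$, and consider their joint law given $v_S$. The mass of the $m$ most likely values of $(t_1,\dots,t_i)$ has expectation at least $1-5\delta$. By compactness of $\{0,1\}^{\mathbb N}$, this mass decreases, as $i\to\infty$, to the mass of the $m$ heaviest atoms. Since $\delta$ is arbitrary, the conditional law is purely atomic. Let $\tau_S$ be the rank of the atom that occurs, with ties broken lexicographically. Then $\Pr(\tau_S>m)\le5\delta$, and $m$ depends only on $\delta$. ∎

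For a single cone there should be no holonomy. This is true for almost every opening angle.

**Lemma 4.** *There is an angle $\theta$ such that $\mathcal T(P)=\mathcal F(P)$ for all cones $P=C(u,w,\theta)$.*

*Proof.* For $F\in L^2(\mu)$, the norm of $\mathbb E[F|\mathcal T(C(u,w,\theta))]$ increases with $\theta$, so it has countably many discontinuities. Choose $\theta$ to be a point of continuity for all $u$ and $w$ and for a countable dense set of $F$. Then $\mathcal T(P)$ is generated by the algebras $\mathcal T(C(u,w,\theta'))$ with $\theta'<\theta$.

For a positive integer $t$, consider the translate $P_t=P+tu\subset P$. Each narrower cone lies in $P_t\cup E$ for some finite $E\subset P$. Since $\mathcal F(E)$ is finite, $\mathcal T(P_t\cup E)=\mathcal T(P_t)\vee\mathcal F(E)$. Hence

$$
\mathcal T(P)\subset\mathcal F(P)\vee\sigma(\tau_{P_t})\qquad\text{for every }t,
$$

where $\tau_{P_t}$ is the translate of $\tau_P$. The cone $P$ contains a disc about $tu$ whose radius grows with $t$. By translation invariance, $\tau_{P_t}$ agrees with a function of that disc with probability tending to one. Every event in $\mathcal T(P)$ is thus a limit of events in $\mathcal F(P)$. ∎

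We keep this $\theta$ from now on.

### B. Coarse graining

Let $e=xy$ be an edge of $2\ell\,\mathbb L$ with midpoint $c_e$. Let $C_{e,x}$ be the cone with apex $c_e$ pointing toward $x$. Define the bowtie $S_e$, the *junction* $J_e$ and the *star* $K_x$ by

$$
S_e=C_{e,x}\cup C_{e,y},\qquad J_e=B(c_e,w),\qquad K_x=B(x,\ell/10)\cup\bigcup_{e\ni x}\big(C_{e,x}\cap B(c_e,\ell)\big).\tag{10}
$$

A star is a hub with six tapering arms. The arms of neighboring stars meet through a small junction. Let $\tau_e$ be the variable of Lemma 3 for $S_e$, chosen covariantly under translations. Let $s$ denote the configuration on all stars.

For $w\gg r/\theta$ and $\ell\gg w$, the geometry has four properties. From here on, "separated" means Eq. (7) with width $w$ and with $n,\kappa$ independent of $w$ and $\ell$.

* **(G1)** Inside $B(c_e,\ell/10)$ the union of the stars coincides with $S_e$, and $J_e$ is the only junction.
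* **(G2)** A fixed finite family of stars, together with any junctions joining two of them, is separated from the union of all other stars. The necks are the midpoints of the edges leaving the family.
* **(G3)** Let $\Gamma$ be a simple closed polygon of coarse edges. Let $I_\Gamma$ be the set of sites inside it that do not belong to its own stars or junctions. Then $\partial I_\Gamma$ lies in those stars and junctions, because they cover the $r$-neighborhood of $\Gamma$.
* **(G4)** The star $K_x$ lies in $B(x,\ell)$. The set $C_{e,x}\setminus K_x$ lies in the wedge of half-angle $10^\circ$ with apex $x$, around the continuation of $e$ beyond $x$.

For (G4), note that a point of $C_{e,x}\setminus K_x$ at distance $t\ge\ell/10$ from $x$ is within $\theta(\ell+t)\le0.11\,t$ of the axis.

We write $o(1)$ for a quantity that vanishes when first $\ell\to\infty$ and then $w\to\infty$. Errors in conditional laws are averaged over the conditioning variables.

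The variable $\tau_e$ is nearly local. To see this, let $S_e^1$ be the bowtie with $w=1$, so that $S_e\subset S_e^1\subset S_e\cup J_e$. By Lemma 3, $\tau_e$ is a function of $v_{S_e^1}$ and $\tau_{S_e^1}$. The latter variable does not depend on $w$, so it agrees with a function of $v_{J_e}$ with probability tending to one as $w\to\infty$. Consequently $\tau_e$ agrees, with probability $1-o(1)$, with a function of the spins in $(S_e\cup J_e)\cap B(c_e,\ell/10)$. Each estimate below involves finitely many edges, so we may pass between $\tau_e$ and this local version at a cost $o(1)$.

A junction is correlated with the other junctions only through $\tau_e$. Indeed, put $B=B(c_e,\ell/10)$. By (G1), conditioning on $s$, on $\tau_e$ and on any other junctions gives a $\sigma$-algebra between

$$
\mathcal F(S_e\cap B)\vee\sigma(\tau_e)\qquad\text{and}\qquad\mathcal F(S_e\cup B^c).
$$

With $c_e$ taken as origin, both converge to $\mathcal T(S_e)$ as $\ell\to\infty$. By martingale convergence, all these conditionings give asymptotically the same law of $v_{J_e}$. Let $\pi^s$ be the joint law of the $\tau_e$ given $s$. For a finite set $E$ of edges, the chain rule yields

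$$
\mu\big((v_{J_e})_{e\in E}\,\big|\,s\big)=\pi^s(\tau_E)\prod_{e\in E}\mu(v_{J_e}|s,\tau_e)+o(1)\tag{11}
$$

in total variation, where the local versions of the $\tau_e$ are used.

We will make countably many $o(1)$ statements. Choose an increasing function $\ell_0(w)$ so that all their errors tend to zero whenever $w\to\infty$ with $\ell\ge\ell_0(w)$. By Lemma 3 the $\tau_e$ are tight. Every such sequence therefore has a subsequence along which the random law $\pi^s$ converges in distribution to a random law $\pi$ on $\mathbb N^{\rm edges}$. Here laws are compared by the total variation distances of their finite marginals. The distribution of $\pi$ is invariant under coarse translations.

Approximate independence and approximate functional dependence become exact in this limit. We now determine $\pi$.

### C. Independence and constraints

**Lemma 5.** *Let $e$ be an edge from $y$ to $x$ with direction $u$, and let $E$ be a finite set of edges. Suppose that no endpoint of $E$ equals $x$ or lies in the open sector with apex $x$, axis $u$ and half-angle $60^\circ$. Then almost surely $\tau_e$ is independent of $\tau_E$ under $\pi$.*

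*Proof.* Take $c_e$ as origin, and write $P=C_{e,y}$, $Q=C_{e,x}$ and $S=P\cup Q$. Let $Y_\ell=K_x\setminus Q$. Let $X_\ell$ be the union of $K_y$ with the stars and junctions of $E$, with $P$ removed. Both sets are finite and avoid $B_{\ell/10}$.

Seen from $x$, the stars in $X_\ell$ make an angle of at least $30^\circ$ with $u$. So by (G2) and (G4), $P\cup X_\ell$ is separated from $Q\cup Y_\ell$. For $\ell'\gg\ell$, the sets $P\cup X_\ell\cup X_{\ell'}$ and $Q\cup Y_\ell\cup Y_{\ell'}$ are separated as well, with twice as many necks. Their joint law is thus within $\eta$ of the product law $\mu'$, where $\eta=\eta(w)\to0$.

Let $F$ be the indicator of $\tau_e=i$, and set

$$
m_\ell=\mathbb E[F\,|\,\mathcal F(S\cup X_\ell\cup Y_\ell)]-\mathbb E[F\,|\,\mathcal F(S)] .
$$

Then $|m_\ell|\le1$. Apply Lemma 4 to each factor of $\mu'$. It shows that under $\mu'$, given $v_S$, the spins on $X_\ell\cup Y_\ell$ become independent of those on $X_{\ell'}\cup Y_{\ell'}$ as $\ell'\to\infty$. Under $\mu$ the conditional mean of $m_\ell$ given $v_S$ is zero, so under $\mu'$ it has $L^1$ norm at most $2\eta$. Returning to $\mu$, we obtain

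$$
\limsup_{\ell'\to\infty}\big|\mathbb E[m_\ell m_{\ell'}]\big|\le4\eta .
$$

Any weak $L^2$ limit $m$ of the $m_\ell$ therefore has $\|m\|_2^2\le4\eta$. Since $\|m_\ell\|_2^2=\mathbb E[Fm_\ell]$, it follows that $\limsup_\ell\|m_\ell\|_2^2\le2\sqrt\eta$.

By tightness, only boundedly many values $i$ matter. Hence the law of $\tau_e$ given the stars of $E\cup\{e\}$ and the junctions of $E$ is within $o(1)$ of its law given $S\cap B_{\ell/10}$. By (G2), the remaining stars can be added to the conditioning at a cost $o(1)$. Thus $\tau_e$ and $\tau_E$ are asymptotically independent given $s$. ∎

To find constraints we use ladders. A *ladder* is a two-way infinite row of cells in which consecutive cells share one side, called a *rung*. The other sides of the cells are *rails*. We need two kinds of ladder:

* the triangles between two neighboring parallel lines of the coarse lattice;
* a straight column of hexagons glued along opposite sides, where a hexagon is the boundary of the six triangles around a vertex.

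In both cases, (G4) shows that the bowtie of a rung meets the ladder only inside stars.

**Lemma 6.** *Almost surely, under $\pi$, each side of a triangle is a function of the other two, and each side of a hexagon is a function of the other five.*

*Proof.* Number the rungs of a ladder by the integers. Take $a<i<b$, and let $\Gamma$ bound the part of the ladder between rungs $a$ and $b$. Let $I$ be $I_\Gamma$ with all stars removed.

The set $I$ is finite and disjoint from the bowtie of rung $i$. By Eq. (8), $\tau_i$ is therefore a function of the spins outside $I$. With probability $1-o(1)$ it is also a function of $s$ and of its own junction, which lies inside $I$. Given $s$ and the junctions of $\Gamma$, the inside and outside of $I$ are independent, by (G3). So $\tau_i$ is determined, up to $o(1)$, by $s$ and these junctions. By Eq. (11), $s$ and $\tau_\Gamma$ suffice. In the limit, $\tau_i$ is a function of $\tau_\Gamma$.

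Now draw $\pi$, draw the values of all rails from $\pi$, and then draw two independent rung sequences $\tau,\tau'$ conditioned on these rails. We have just shown that the set $\{i:\tau_i=\tau'_i\}$ is an interval of $\mathbb Z$. Its distribution is invariant under a nonzero shift, so almost surely it has no least and no greatest element. It is therefore empty or all of $\mathbb Z$. Because the rung variables are discrete, this means that, given all rails, each rung determines its neighbors.

Finally, fix one cell and add the other rails one at a time, moving outward. In a horizontal strip of triangles, order them so that each new vertex is rightmost or leftmost. In a vertical column of hexagons, order them so that each new vertex is highest or lowest. Lemma 5 applies at every step. The other rails are thus jointly independent of the sides of the cell, and can be dropped from the functional dependence. Every side of a triangle or hexagon is a rung of some ladder, which completes the proof. ∎

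### D. The gauge group

We now recover a group from these constraints. The argument is a version of the closure conditions for Latin squares used in the theory of matroid representations [21].

**Lemma 7.** *Almost surely there are a finite group $G$ and bijections from the values of the $\tau_e$ to $G$ under which $\pi$, on every parallelogram, is the uniform law on flat assignments.*

*Proof.* By Lemmas 5 and 6, any two sides of a triangle are independent and determine the third. If the values $(a,b,c)$ occur together, then $\pi(a)\pi(b)=\pi(a,b,c)=\pi(a)\pi(c)$. All pairs $(b,c)$ occur. So every edge variable is uniform on a finite set, and these sets have a common size $q$.

Consider a *wheel*, made of the six spokes at a vertex and the surrounding hexagon. The spokes are independent by Lemma 5. Each value of the $i$th side of the hexagon defines a bijection from the values of spoke $i$ to those of spoke $i+1$. Let $\mathcal P_i$ be the set of these bijections. Exactly one of them sends a given value to another given value.

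The $q^6$ spoke configurations produce at most $q^5$ hexagon configurations, by Lemma 6. The spoke configurations over a given hexagon configuration correspond to the fixed points of the composite of its six bijections, so there are at most $q$ of them. Both bounds must be equalities. Hence *a composite that has one fixed point is the identity*.

Fix a reference configuration $\tau^0$ of the whole lattice satisfying all triangle constraints. Use its bijections to identify the six sets of spoke values. This is consistent by the last observation, and each $\mathcal P_i$ now contains the identity.

Take $g\in\mathcal P_i$ and $j\ne i$. Choose $h\in\mathcal P_j$ so that the composite of $g$, $h$ and four identities has a fixed point. Then $h=g^{-1}$. Thus $\mathcal P_j=\mathcal P_i^{-1}$ for all $i\neq j$, so all six sets coincide and are closed under inversion. The same argument with three sides shows that they are closed under products. They form a group acting freely and transitively.

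Label each spoke value by the group element that produces it from the reference value. Label each hexagon value by its bijection. The constraints on the wheel become flatness, and $\tau^0$ receives the label $1$. Call any labeling with these two properties *normalized*.

Two normalized labelings of a triangle differ by maps $\alpha_1,\alpha_2,\alpha_3$ with $\alpha_3(gh)=\alpha_1(g)\alpha_2(h)$ and $\alpha_i(1)=1$. Setting $g=1$ or $h=1$ shows that the three maps are one and the same isomorphism. A normalized labeling of a triangle therefore extends uniquely to each adjacent triangle, and to each wheel containing it. In particular, continuing it around a vertex returns the original labeling. The plane is simply connected, so the labeling extends to the whole lattice.

In a parallelogram, take the spanning tree made of the bottom row and all edges parallel to the slanted sides. Adding its edges row by row, Lemma 5 shows that they are independent and uniform. Their values correspond bijectively to the flat assignments. ∎

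It remains to show that $G$ is not random and does not depend on the subsequence. The law on one triangle determines $G$ up to isomorphism, since any two labelings can be normalized by gauge transformations. Moreover, the triangle law of a group of order $q$ is at distance at least $1/(q^2+1)$ from that of any nonisomorphic group, whatever the labels.

So, with probability $1-o(1)$, each triangle assigns to $\pi^s$ a well-defined nearest group, and any two fixed triangles assign the same group. By (G2), this group is nearly a function of the triangle's own three stars, and two disjoint triangles give nearly independent groups. Variables that are both nearly equal and nearly independent are nearly constant. This defines a nonrandom group $G(w,\ell)$.

To compare neighboring parameters, observe that (G1)–(G4) survive bounded changes of the centers and radii in Eq. (10), up to immaterial changes in the constants. If these changes are periodic on the coarse lattice, the shift invariance used in Lemma 6 survives too. All the proofs above then apply.

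Choose the changes so that one triangle, with its stars and junctions, has parameters $(w,\ell)$, while a distant one is an exact translate of a triangle with parameters $(w,\ell+1)$. The two triangles give the same group, so $G(w,\ell)=G(w,\ell+1)$. In the same way $G(w,\ell)=G(w+1,\ell)$. These equalities hold for all large $w$ and all $\ell\ge\ell_0(w+1)$, and such steps connect the whole parameter region. There is therefore a single group $G$.

### E. Construction of the circuit

We now prove Eq. (6). Take a parallelogram with a fixed number of coarse cells, containing $B_{(N+10)\ell}$. Let $\Delta$ consist of the sites inside it and the stars and junctions on its boundary. Let $V_0$ be its boundary vertices. Divide the interior vertices into the three color classes $V_1,V_2,V_3$ of the triangular lattice.

Draw $s$ from $\mu$. Let $\lambda_k$ be the law of $v_\Delta$ conditioned on the stars in $V_0\cup\dots\cup V_k$ agreeing with $s$.

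The reduced state of $|\sqrt{\lambda_0}\rangle$ on $B_{N\ell}$ is given by Eq. (3), with $\lambda_0$ supplying the mixing weights. The boundary stars are separated from the disc and its boundary. By Proposition 2, this reduced state is within $o(1)$ of $\omega_{B_{N\ell}}$. We transform $|\sqrt{\lambda_0}\rangle$ in three steps, using $\|\sqrt\lambda-\sqrt{\lambda'}\|^2\le2\|\lambda-\lambda'\|_{\rm TV}$.

*Freezing the stars.* For $x\in V_k$, let $H_x=I_\Gamma$, where $\Gamma$ is the hexagon around $x$. These sets are disjoint, and $K_x\subset H_x$. Put $O_k=\Delta\setminus\bigcup_{x\in V_k}H_x$. This set contains the previously conditioned stars, and it is separated from the stars of $V_k$. Hence the marginals of $\lambda_{k-1}$ and $\lambda_k$ on $O_k$ differ on average by at most

$$
2\beta\Big(O_k,\bigcup_{x\in V_k}K_x\Big)=o(1).\tag{12}
$$

Under either law, the regions $H_x$ are independent given $O_k$, and the conditional law of each depends only on $\partial H_x$. For each configuration of $\partial H_x$, choose a unitary on $H_x$ that takes the square root of the first conditional law to the square root of the second. Use the identity if one of them is undefined. These controlled unitaries map $|\sqrt{\lambda_{k-1}}\rangle$ to $|\sqrt{\lambda_k}\rangle$ with error $o(1)$. We apply them for $k=1,2,3$.

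*Erasing the faces.* For a triangle $\Gamma$, the conditional law of $I_\Gamma$ depends only on $\partial I_\Gamma$. A controlled unitary sends its square root to $|0\cdots0\rangle$ exactly. The stars are now in fixed basis states, and we reset them as well.

*Decoding the junctions.* By (G2) and Eq. (11), the remaining state is within $o(1)$ of

$$
\sum_\tau\sqrt{\pi^s(\tau)}\ \bigotimes_e\big|\sqrt{\mu_{J_e}(\cdot\,|s,\tau_e)}\big\rangle .\tag{13}
$$

Section III D applies to every subsequential limit. So with probability $1-o(1)$, the law $\pi^s$ on the parallelogram is within $o(1)$ of a relabeled uniform law on flat $G$-assignments. For fixed $s$, the vectors on $J_e$ belonging to different values of $\tau_e$ have disjoint supports. A unitary on $J_e$ maps them to the basis states carrying the corresponding group labels. The result is $|K_{G,\ell}\rangle$, up to $o(1)$.

Choose $w$ large, take any $\ell\ge\ell_0(w+1)$, and fix one $s$ for which all these errors are small. Every gate acts near a single coarse vertex, edge or triangle and has diameter $O(\ell)$. Each step can therefore be arranged in a bounded number of layers of disjoint gates. The same is true of the diagonal gates of Sec. II A that touch the disc. Inverting the circuit and restoring these phases gives $U$. This proves the first part of Theorem 1.

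## IV. RBM representation of quantum doubles

The converse follows from the standard observation that local constraints can be imposed by hidden units; see, for example, Ref. [8]. We give a short exact construction.

Place three edge registers at each site of $\mathbb L$, and encode $G$ in bit strings. The quantum double state is the equal superposition of all configurations that avoid finitely many local patterns: unused strings and triangles that are not flat.

Consider a forbidden pattern on $k$ bits. The Hamming distance $D(v)\in\{0,\dots,k\}$ from this pattern is an affine function of $v$. For a prime $p>k$,

$$
\prod_{j=1}^{p-1}\Big(1+e^{i\pi+2\pi ijD(v)/p}\Big)=\begin{cases}0,&D(v)=0,\\ p,&D(v)\neq0 .\end{cases}\tag{14}
$$

Thus $p-1$ hidden units with finite weights remove the pattern and multiply all other amplitudes by the same constant. Doing this for every pattern at every position gives a translation-invariant short-range RBM. Its state is the frustration-free ground state of Kitaev's Hamiltonian, with added on-site penalties for unused strings. This state is unique on the plane and gapped [6,22]. The proof of Theorem 1 is complete.

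## V. Implications of the equivalence

### A. Which tensor network states are RBMs

Reference [2] maps every short-range RBM to a PEPS. Quantum double states are the basic examples of $G$-isometric PEPS [4]. Theorem 1 thus identifies the image of this map among gapped translation-invariant states. Up to the equivalence (6), it consists exactly of these $G$-isometric PEPS.

Only the product form (2) was used. The same conclusion therefore holds for gapped translation-invariant finite-range Jastrow states, entangled plaquette states, and Rokhsar–Kivelson or coherent Gibbs states [23], including those with hard constraints. For this class, and for the equivalence (6), it gives the classification suggested in Ref. [10].

### B. Phases that short-range RBMs cannot reach

States joined by a smooth gapped path of local Hamiltonians are related by a quasi-local evolution. By this we mean an evolution for finite time under a bounded interaction that decays faster than any power [24]. Finite-depth circuits and changes of local basis are special cases.

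**Corollary 8.** *Let $\omega$ be a gapped, translation-invariant, short-range RBM state. Suppose it is obtained by a quasi-local evolution from the ground state of a Levin–Wen model, with product ancillas allowed. Then the anyons of that model have the fusion rules of the quantum double of a finite group. In particular, all their quantum dimensions are integers.*

The proof is in Appendix B. The doubled Fibonacci model has an anyon of dimension $(1+\sqrt5)/2$, and the doubled Ising model has one of dimension $\sqrt2$. Neither phase contains such an RBM state. This answers the question of Ref. [8] negatively for gapped translation-invariant short-range machines, and does so for the entire phase.

### C. An advantage of deep Boltzmann machines

Reference [2] compared deep and shallow machines through their entanglement at a fixed number of parameters. Corollary 8 gives a separation that no finite density of hidden units can remove. Deep Boltzmann machines with local connections represent PEPS [25], and string-net states are PEPS [26]. Among gapped translation-invariant states with local connections, deep machines therefore reach every string-net phase, whereas RBMs miss all those with a noninteger quantum dimension.

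## VI. Discussions and outlooks

We have shown that a gap, translation invariance and a finite-range product form together force a two-dimensional wave function to be a finite gauge theory at large scales. The gauge field has a direct meaning in the measurement statistics. It is the information linking two nearby cones that can also be recovered arbitrarily far away.

The theorem has three limitations. First, it uses martingale convergence and gives no rate in Eq. (6). We have not constructed a gapped path or a circuit of polylogarithmic range. Second, we prove invariance under Eq. (6) only for fusion rules, not for braiding, and we do not claim that Eq. (6) determines $G$ uniquely. Third, the theorem concerns exact RBM states of fixed range. It does not bound the error with which a finite RBM approximates a given state on a finite lattice.

Long-range connections do produce other topological orders [7,8]. It would be interesting to know how slowly the weights must decay before these appear. For numerical work, the results suggest using long-range connections or additional layers when the target is not an untwisted gauge theory.

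## Appendix A: Decoupling from the spectral gap

We prove Proposition 2. The main step shows that a variable of moderate entropy cannot share most of its information with many distant regions at once. We study the optimizer of an entropy inequality, a method used for Brascamp–Lieb inequalities and the information bottleneck [27]. Averaging over randomly growing regions makes the optimizer vary slowly, and the gap then forces it to be nearly trivial.

Below, $C$ denotes constants depending on the state and the Hamiltonian, and $I$ is mutual information.

### 1. A Poincaré inequality

Enlarge $r$ so that each $h_z$ is supported in the closed disc $N_z$ of radius $r$ about $z$. Let $N_z^+$ be the closed disc of radius $2r$. Let $Q_z$ be the kernel that resamples $N_z$ from its conditional law under $\mu$. It is reversible for $\mu$ and involves only the sites in $N_z^+$.

For a real local function $F(v)$, taking the real part of Eq. (4) gives

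$$
\gamma\,{\rm Var}_\mu F\le\tfrac12\sum_z\omega([F,[h_z,F]]).
$$

The double commutator has matrix elements $-h_z(v,v')\,(F(v)-F(v'))^2$. We evaluate its expectation by measuring the spins outside $N_z$. There are finitely many possible conditional wave functions on $N_z$, so their nonzero amplitudes are bounded below. A product of two amplitudes is then at most a constant times its square. Hence

$$
{\rm Var}_\mu F\le C\sum_z\sum_{v,v'}\mu(v)\,Q_z(v,v')\,\big(F(v)-F(v')\big)^2 .\tag{A1}
$$

### 2. Information cannot be widely shared

Fix a set $\mathcal N$ of $n$ points and a number $\rho$. Throughout, $\rho$ is sufficiently large in terms of $n$ and the constants of the state. Put

$$
\xi(z)=\rho+{\rm dist}(z,\mathcal N),\qquad R(z)=\xi(z)^{2/3}.
$$

Let $D$ be the distance in the plane with line element $|dz|/R(z)$.

**Lemma 9.** *There is a constant $K=K(r)$ with the following property. Let $A_1,\dots,A_{32}$ be finite sets at mutual $D$-distance at least $K$, and let $V$ be a finite set containing their $K$-neighborhoods. Let $Z$ be jointly distributed with $v\sim\mu$, and suppose each value of $Z$ has probability at least $\exp(-2\rho^{6/5})$. Then*

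$$
\sum_{j=1}^{32}I(v_{A_j}:Z)\le16\,I(v_V:Z)+\rho^{-3}.\tag{A2}
$$

*Proof.* **Random growth.** Say that a set $X$ *cuts* $z$ if it meets $N_z$ but does not contain $N_z^+$. Starting from $X_0=A_j$, grow a set $X_t$ by adding $N_z^+$ at rate $R(z)$ for each $z$ that is currently cut.

Every addition is caused by a chain of distinct sites $z_1,z_2,\dots$. Here $z_1$ is within $r$ of $A_j$, and successive sites are within $3r$ of each other. The chain takes time $\sum_iE_{z_i}/R(z_i)$, where the $E_z$ are independent exponential variables of mean one.

Put $m=\lceil K_0R(z_1)\rceil$. Along the first $m$ sites of a chain, $R$ stays within a factor two of $R(z_1)$. The probability that some chain from $z_1$ reaches length $m$ by time one is therefore at most

$$
(Cr^2)^m\,\frac{(2R(z_1))^m}{m!}\le e^{-R(z_1)}
$$

for a suitable $K_0=K_0(r)$. The sum over all $z_1$ is below $1/2$. So for a suitable $K$, with probability at least $1/2$, the set $X_1$ stays within $D$-distance $K/4$ of $A_j$.

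Stop the process at time $1/8$, or earlier if it leaves this neighborhood. Let $\mathsf M_j(X)$ be the expected time spent at the set $X$ before stopping, and let $\mathsf M=\sum_j\mathsf M_j$. These measures have the following properties.

* Each $\mathsf M_j$ has mass between $1/16$ and $1/8$, and is supported on supersets of $A_j$.
* The sets meeting a given $N_z$ come from a single $j$, so their total mass is at most $1/8$.
* The mass $a_z$ of the sets cutting $z$ is at most $1/R(z)$.

Moreover, for any joint law $\nu$ of $(v_V,Z)$,

$$
\sum_zR(z)\int_{X\text{ cuts }z}I_\nu(v_{N_z^+}:Z\,|\,v_X)\,d\mathsf M(X)\le32\,I_\nu(v_V:Z).\tag{A3}
$$

Indeed, the left side is the expected increase of $I_\nu(v_{X_t}:Z)$ until stopping, summed over the 32 processes.

**The optimizer.** Let $p$ be the law of $Z$, and denote its values by $\zeta$. Among the laws $\nu$ with $Z$-marginal $p$, maximize

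$$
\Phi(\nu)=\int I_\nu(v_X:Z)\,d\mathsf M(X)-D_{\rm KL}(\nu\,\|\,\mu_V\otimes p).\tag{A4}
$$

Write the maximizer as $\nu(v,\zeta)=\mu(v)p(\zeta)h(v,\zeta)$. Mutual information is the maximum of $\mathbb E\log[q(\zeta|v_X)/p(\zeta)]$ over kernels $q$. Hold the optimal kernels fixed, extending them arbitrarily to configurations of probability zero. The Gibbs variational principle then gives

$$
\log h(v,\zeta)=c(\zeta)+\int\log\nu(\zeta|v_X)\,d\mathsf M(X).\tag{A5}
$$

In particular, $h$ depends only on sites in the sets charged by $\mathsf M$. We need only consider those $z$ for which $N_z$ meets such a set, and for them $N_z^+\subset V$.

The support of $\nu$ is closed under $Q_z$. Otherwise, suppose $\nu Q_z$ puts mass $\alpha>0$ outside it, and replace $\nu$ by $(1-t)\nu+t\,\nu Q_z$. The entropy of $(v_V,Z)$ rises by $\alpha t\log(1/t)+O(t)$. The term $I_\nu(v_X:Z)$ is unchanged unless $X$ meets $N_z$, and in that case it falls by at most $\alpha t\log(1/t)+O(t)$. Such sets have mass at most $1/8$, so $\Phi$ would increase for small $t$.

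**The optimizer varies slowly.** Fix $z$. Draw $(v,\zeta)$ from $\nu$ and $v'$ from $Q_z(v,\cdot)$. Define

$$
u=\log\frac{h(v',\zeta)}{h(v,\zeta)},\qquad\psi(u)=\cosh 2u-1,\qquad e_z=\mathbb E\,\psi(u).
$$

By the support property, $e_z$ is finite. By reversibility, $e^u$ is the likelihood ratio between the law with $v$ and $v'$ exchanged and the original law.

For $X$ meeting $N_z$, put $Y=X\cup N_z^+$. Let $u_Y$ be the corresponding log-likelihood ratio for the marginal on $(v_Y,v'_Y,\zeta)$, and $u_Y^0$ that for $(v_Y,v_Y')$. The function $t\mapsto\psi(\log t)$ is convex, so data processing gives $\mathbb E\psi(u_Y)\le e_z$ and $\mathbb E\psi(u_Y^0)\le e_z$. Since $Q_z$ involves only sites in $Y$,

$$
u_Y-u_Y^0=\log\nu(\zeta|v'_Y)-\log\nu(\zeta|v_Y).
$$

Let $\delta_X(v)=\log[\nu(\zeta|v_Y)/\nu(\zeta|v_X)]$, which vanishes unless $X$ cuts $z$. Equation (A5) becomes

$$
u=\int_{X\text{ meets }N_z}(u_Y-u_Y^0)\,d\mathsf M+\int_{X\text{ cuts }z}\big(\delta_X(v)-\delta_X(v')\big)\,d\mathsf M .\tag{A6}
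$$

Write $a=a_z$ and $F_X=\psi(4a\delta_X)$. If $a=0$, the integrals over cutting sets below are omitted. The function $\psi$ is even and convex with $\psi(0)=0$, so Jensen's inequality yields

$$
e_z\le\frac{e_z}4+\frac1{4a}\int_{X\text{ cuts }z}\mathbb E\big[F_X(v)+F_X(v')\big]\,d\mathsf M .
$$

Exchanging $v$ and $v'$ gives $\mathbb EF_X(v')=\mathbb E[e^uF_X(v)]$. Also,

$$
e^uF_X\le F_X+2|\sinh u|\,F_X\le F_X+\tfrac12\psi(u)+F_X^2 .
$$

Since $2F_X+F_X^2=\sinh^2(8a\delta_X)$, absorbing the multiples of $e_z$ leaves

$$
e_z\le Ca\int_{X\text{ cuts }z}\mathbb E_\nu\big[\delta_X^2\,e^{16a|\delta_X|}\big]\,d\mathsf M .\tag{A7}
$$

The variable $\delta=\delta_X$ satisfies

$$
\mathbb E_\nu\delta=I_\nu(v_{N_z^+}:Z|v_X),\qquad\mathbb E_\nu e^{-\delta}\le1,\qquad\mathbb E_\nu e^{\delta}\le d^{|N_z^+|}.
$$

The last bound holds because $e^\delta\le1/\nu(v_{N_z^+}|v_X)$.

Put $T=\xi(z)^{1/12}$, so that $aT\le1$ and $16a\le1/4$. For $\delta\le T$, the integrand in Eq. (A7) is at most $CT(\delta+e^{-\delta}-1)$. For $\delta>T$, it is at most $Ce^{\delta-T/2}$. Therefore

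$$
e_z\le\frac{CT}{R(z)}\int_{X\text{ cuts }z}I_\nu(v_{N_z^+}:Z|v_X)\,d\mathsf M+Ce^{-T/2}.
$$

Now $T/R(z)^2\le\rho^{-5/4}$. Summing over $z$ and using Eq. (A3), we find

$$
\sum_ze_z\le C\rho^{-5/4}\,I_\nu(v_V:Z)+\rho^{-6}.\tag{A8}
$$

**Using the gap.** Apply Eq. (A1) to $\sqrt{h(\cdot,\zeta)}$ and average over $\zeta$. We have $(e^{u/2}-1)^2\le\psi(u)$ and $\mathbb E_\mu(\sqrt h-1)^2\le2\,{\rm Var}_\mu\sqrt h$. So the squared Hellinger distance from $\nu$ to $\mu_V\otimes p$ is at most $C\sum_ze_z$. By the triangle inequality, the same holds for the distance from $\nu$ to $\nu_V\otimes p$.

The likelihood ratio of the latter pair is at most $\exp(2\rho^{6/5})$. The inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ then gives

$$
I_\nu(v_V:Z)\le C\rho^{6/5}\sum_ze_z .
$$

Since $6/5<5/4$, Eq. (A8) implies $I_\nu(v_V:Z)\le\rho^{-4}$. Thus $\max\Phi\le4\rho^{-4}$. Evaluating $\Phi$ at the actual law of $(v_V,Z)$ proves Eq. (A2). ∎

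**Lemma 10.** *Let $X$ be finite, and let $O$ be a finite set containing $\{z:D(z,X)<\rho^{1/6}\}$. Let $Z$ be generated from $v_{\partial O}$ and independent randomness, and let it take at most $\exp(\rho^{6/5})$ values. Then the law of $(v_X,Z)$ is within $1/\rho$ of the product of its marginals.*

*Proof.* Merge the values of probability below $\exp(-2\rho^{6/5})$ into the most likely value. This changes $Z$ with probability at most $\exp(-\rho^{6/5})$.

Let $V_j=\{z:D(z,X)<2Kj\}$ and $A_j=\partial V_j$, for $1\le j\le\rho^{1/6}/2K$. By the Markov property, $I_j=I(v_{A_j}:Z)$ equals $I(v_{V_j\cup A_j}:Z)$, so it increases with $j$. Apply Lemma 9 to $A_{j+1},\dots,A_{j+32}$, with $V=V_{j+33}$. This gives $I_j\le\frac12I_{j+33}+\rho^{-3}$.

Iterating from the bound $I_j\le\rho^{6/5}$, we obtain $I(v_X:Z)\le I_1\le3\rho^{-3}$. Pinsker's inequality completes the proof. ∎

### 3. Narrowing the necks

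We can now prove Proposition 2. It suffices to treat finite sets. Fix $Y$ and $\mathcal N$, and define

$$
\rho_k=2^k\kappa w,\qquad\kappa_k=\kappa\Big(\frac12+\frac1{k+2}\Big),\qquad X_k=\{z:\ {\rm dist}(z,Y)\ge\rho_k+\kappa_k\,{\rm dist}(z,\mathcal N)\}.
$$

Any $X$ obeying Eq. (7) lies in $X_0$. Let

$$
b_k=\sup_{X\subset X_k\text{ finite}}\ \min_\lambda\ \|\mu_{X\cup Y}-\mu_X\otimes\lambda\|_{\rm TV},
$$

where $\lambda$ ranges over laws on the configurations of $Y$. We show that, for large $w$,

$$
b_k\le b_{k+1}+4/\rho_k .\tag{A9}
$$

Put $\rho=\rho_k$ and take a finite $X\subset X_k$. Let $O_t=\{z:D(z,X)<t\}$ for $\rho^{1/6}\le t\le2\rho^{1/6}$. Each site $z$ of $O_t\cup\partial O_t$ is within Euclidean distance $C\rho^{-1/6}\xi(z)$ of $X$. On the other hand, $\kappa_k-\kappa_{k+1}$ is at least of order $\kappa/\log^2\rho$. It follows that $z\notin Y$, and that $z\in X_{k+1}$ unless it is within $O(\rho\log^2\rho)$ of $\mathcal N$. Here and below the implied constants depend on $n$ and $\kappa$.

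There are thus $O(\rho^2\log^4\rho)$ exceptional sites. At least $\lfloor\rho^{5/6}/r\rfloor$ of the shells $\partial O_t$ are pairwise disjoint. We can therefore choose $O=O_t$ with

$$
\partial O=A\sqcup E,\qquad A\subset X_{k+1},\qquad|E|=O(\rho^{7/6}\log^4\rho).
$$

Choose $\lambda$ with $\|\mu_{A\cup Y}-\mu_A\otimes\lambda\|_{\rm TV}\le b_{k+1}$. The event $\mu(v_Y|v_A)>\rho\lambda(v_Y)$ has probability at most $1/\rho$ under the product law, and hence at most $b_{k+1}+1/\rho$ under $\mu$. The event $\mu(v_E|v_A)<d^{-|E|}/\rho$ has probability at most $1/\rho$. Outside these two events,

$$
\mu(v_Y|v_{\partial O})\le M\lambda(v_Y),\qquad M=\rho^2d^{|E|}.\tag{A10}
$$

We now compress $v_Y$ by rejection sampling [28]. Draw a list $y_1,\dots,y_m$ independently from $\lambda$, where $m=\lceil\rho M\rceil$. Given $v_{\partial O}$, accept $y_i$ with probability $\mu(y_i|v_{\partial O})/(M\lambda(y_i))$ if this number is at most one, and reject it otherwise. Let $Z$ be the first accepted index, or $1$ if there is none.

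Let $q$ be the conditional probability of Eq. (A10) given $v_{\partial O}$. Some index is accepted with probability at least $1-e^{-q\rho}\ge q-1/\rho$. An accepted sample has the law of $v_Y$ conditioned on Eq. (A10). By the Markov property, the law of $(v_X,y_Z)$ is therefore within $b_{k+1}+3/\rho$ of $\mu_{X\cup Y}$.

For each fixed list, $Z$ takes at most $m\le\exp(\rho^{6/5})$ values, so Lemma 10 applies. The list is independent of $v$. Averaging over it shows that the law of $(v_X,y_Z)$ is within $1/\rho$ of $\mu_X\otimes\lambda'$ for some $\lambda'$. This proves Eq. (A9).

For large $k$ we have $d^{|Y|}\le\exp(\rho_k^{6/5})$. Lemma 10 then applies directly to a sample from $\mu(v_Y|v_{\partial O})$, so $b_k\to0$. Summing Eq. (A9) gives $b_0\le8/(\kappa w)$. Finally $\beta(X,Y)\le2b_0$, which proves Proposition 2. ∎

## Appendix B: Invariance of the fusion rules

We prove Corollary 8 using information convex sets. Consider a Levin–Wen or quantum double model. For a region $\Omega$, let $\Sigma(\Omega)$ be the set of reduced states on $\Omega$ of states that satisfy all the model's commuting constraints in a neighborhood of $\Omega$. We use the following known facts for regions that are thick on the scale of the model [13,14,22].

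1. For a disc, $\Sigma(\Omega)$ contains only the reduced ground state.
2. If $\Omega'$ is obtained by thickening or smoothly enlarging $\Omega$, the partial trace $\Sigma(\Omega')\to\Sigma(\Omega)$ is an affine bijection that preserves trace distance.
3. For an annulus, $\Sigma(\Omega)$ is a simplex whose mutually orthogonal vertices are the anyon types.
4. For a disc with two holes, $\Sigma(\Omega)$ is isomorphic to the state space of $\bigoplus_{a,b,c}{\rm Mat}(N_{ab}^c)$. The labels $a,b,c$ are those seen on the three boundary annuli, and $N_{ab}^c$ are the fusion multiplicities.

Fix a large $N$. By Lieb–Robinson bounds, the quasi-local evolution can be replaced on $B_{N\ell}$ by a circuit of range $O(\ell)$, with an error that vanishes as $\ell\to\infty$ [24,29]. Combine this circuit with Theorem 1. We obtain a circuit $W$ of range $O(\ell)$ that takes the Levin–Wen state to within $\delta$ of the quantum double state on $B_{N\ell/2}$, where $\delta\to0$ as $\ell\to\infty$. The constant in the range does not depend on $N$.

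Write $\Sigma$ and $\Sigma'$ for the convex sets of the two models. We use finitely many annuli and one two-holed disc in this window. Their shapes are fixed in units of $\ell$, and they are much thicker than the range of $W$.

Take $\varrho\in\Sigma(\Omega)$, apply $W$, and restrict to a slightly thinner region $\Omega^-$. By fact 1, the result is within $\delta$ of the quantum double state on each disc in $\Omega^-$. A bounded number of discs contain all the constraints in $\Omega^-$, so these constraints hold simultaneously with probability $1-O(\delta)$. Project onto them and thin the region once more. By the gentle measurement lemma, this gives an element of $\Sigma'$ with error $O(\sqrt\delta)$.

Using fact 2, we have defined a map $\Sigma\to\Sigma'$ that is affine and nonexpanding up to $O(\sqrt\delta)$. The circuit $W^\dagger$ defines such a map in the other direction. Both composites equal the identity up to $O(\sqrt\delta)$, since the two circuits cancel and only a partial trace remains. To the same accuracy, the maps commute with restriction to subregions.

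By facts 2–4, the convex sets involved are fixed compact spaces, independent of $\ell$. Passing to a subsequence as $\delta\to0$ gives affine isomorphisms $\Sigma\cong\Sigma'$ that commute with restriction. On each annulus this is a bijection of anyon types. The three boundary annuli of the two-holed disc give the same bijection, because they can be joined by a finite chain of enlargements and thinnings inside the window.

The face of the two-holed disc with labels $(a,b,c)$ has dimension $(N_{ab}^c)^2-1$, and it is empty when $N_{ab}^c=0$. The bijection therefore preserves all fusion multiplicities. These determine the quantum dimensions. For the quantum double of $G$, the quantum dimensions are dimensions of irreducible representations [6], and so they are integers. ∎
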